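# Model Reduction for Terminal Heat Control with Locally Analytic Diffusion: Polylogarithmic dependence on the regularization parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation in $n$ dimensions with Robin boundary conditions, a distributed control on a subdomain $\omega$, a terminal cost and a regularization parameter $\lambda$. Standard stability estimates only guarantee reduced spaces whose dimension grows like a power of $1/\lambda$. We show that a power of $\ell=\ln(e/(\lambda\varepsilon))$ suffices for accuracy $\varepsilon$, uniformly in the final time. We assume that $\omega$ satisfies a cone condition, that its interface with the uncontrolled region avoids the outer boundary, and that the diffusion coefficient is analytic near this interface. For $Q$ affine parameters and any fixed $L_2$ target, the dimension is $O(\ell^{4Q+3n+1})$. A greedy method with exact snapshots attains this bound.

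Suppose in addition that $\omega$ is interior with an analytic boundary, possibly with transversal corners, and that the coefficient and the target are analytic near $\bar\omega$ with fixed bounds. Then one explicit $hp$ space of dimension $O(\ell^{7n+2})$ approximates the optimal controls of all such problems at once. Examples show that growth like $\ln(1/\lambda)$ can be necessary, and that general bounded control operators can require dimension $\lambda^{-1/4}$.

## 1 Introduction

Parabolic optimal control problems often have to be solved for many different coefficients. Model reduction looks for one small linear space that serves all of them. For a set $\mathcal M$ of solutions, the best accuracy achievable in dimension $N$ is the Kolmogorov width
$$d_N(\mathcal M):=\inf_{\dim X_N\le N}\ \sup_{x\in\mathcal M}\operatorname{dist}(x,X_N).$$

Beranek, Reinhold and Urban [1] give a space-time variational formulation of heat control with a terminal cost and propose it as a basis for model reduction. Their state equation has inf-sup constant one for every final time. Their lower bound for the optimality system, however, is $\lambda/(1+2\lambda)$. Small values of $\lambda$ are needed to come close to the target, as in the penalized Hilbert uniqueness method [2]. We ask whether reduced spaces must deteriorate together with this constant.

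**Known width estimates.** Fast decay of widths is usually derived from holomorphic dependence on the parameters [3, 4]. For our problem, a perturbation argument gives holomorphy in a complex neighborhood of width about $\sqrt\lambda$. With $Q$ parameters, the resulting dimension bound grows like $\lambda^{-Q/2}$.

Greedy methods for parametrized terminal control are developed in [5, 6, 7]. Their convergence theory compares the greedy error with the width. In [8], widths of optimal final-time adjoints are related to widths of parameter-dependent targets. For distributed control on a subdomain, we know of no earlier dimension bound that is polylogarithmic in $1/\lambda$.

**Model problem.** Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $\nu$. Let $I=(0,T)$, and let $\omega\subset\Omega$ be open and nonempty.

**Problem 1.1.** Given $0<\lambda\le1$ and data with $\|y_d\|_{L_2(\Omega)}+\|\eta\|_{L_2(I\times\Gamma)}\le1$, minimize
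$$J(y,u):=\tfrac12\|y(T)-y_d\|_{L_2(\Omega)}^2+\tfrac\lambda2\|u\|_{L_2(I\times\omega)}^2$$
subject to
$$\dot y-\nabla\cdot(\kappa\nabla y)=1_\omega u\ \text{ in }I\times\Omega,\qquad \nu\cdot\kappa\nabla y+\mu y=\eta\ \text{ on }I\times\Gamma,\qquad y(0)=0.$$

**Assumption 1.2.** The set $\omega$ satisfies the interior cone condition, and the interface $\Sigma:=\bar\omega\cap\overline{\Omega\setminus\omega}$ is contained in $\Omega$. We fix an open set $O$ with $\Sigma\subset O\subset\Omega$ and constants $\alpha>0$, $C_0\ge1$. The coefficients are *admissible*: they are real, measurable and independent of time, $\kappa$ is symmetric, and
$$\alpha\le\kappa\le\alpha^{-1},\qquad \alpha\le\mu\le\alpha^{-1},\qquad \|\partial^\beta\kappa\|_{L_\infty(O)}\le C_0^{|\beta|+1}|\beta|!\quad\text{for all }\beta. \tag{1.1}$$

This includes piecewise constant materials whose interfaces avoid $\Sigma$. For $\omega=\Omega$, no smoothness is required.

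**Main results.** For $0<\varepsilon\le1$, put $\ell:=\ln(e/(\lambda\varepsilon))$. Under Assumption 1.2, we prove the following bounds with constants independent of $T$.

- If the coefficients depend affinely on $Q$ parameters, then state, adjoint and control are approximated to accuracy $\varepsilon$ by a space of dimension $C\ell^{4Q+3n+1}$ (Theorem 4.1). A residual greedy method with exact snapshots finds such a space (Corollary 4.2).
- If $\bar\omega\subset O$, the boundary of $\omega$ is analytic up to transversal corners, and the targets are uniformly analytic in $O$, then a single explicit space of dimension $C\ell^{7n+2}$ approximates the controls for all admissible coefficients (Theorem 5.2). The number of parameters does not enter.

Section 6 shows that a logarithm can be necessary, and that $1_\omega$ cannot be replaced by an arbitrary bounded operator.

**Method.** The adjoint state can be much larger outside $\omega$ than inside, so absolute perturbation bounds lose powers of $\lambda$. We prove a *relative* bound. For a short time, the effect of a change of coefficients on the adjoint in $\omega$ is controlled by the adjoint in $\omega$ itself, up to an exponentially small term. The remaining time interval contributes an operator of small numerical rank. Both upper bounds follow from this splitting, and neither uses a controllability theorem.

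**Organization of the paper.** Section 2 collects the optimality system and basic semigroup estimates. Section 3 proves the relative bound. Reduced spaces are treated in Section 4 and the $hp$ space in Section 5. Section 6 contains the lower bounds, and Section 7 concludes.

## 2 Preliminaries

Assumption 1.2 is in force in Sections 2–5. There, the positive constants $c,C$ depend only on $\Omega,\omega,O,\alpha,C_0$, and in Section 4 also on $Q$. We write $\|\cdot\|_X$ for the $L_2$ norm over a set $X$, and $\|\cdot\|$ for the norm over $\Omega$ or an operator norm. Spaces are complexified when needed.

### 2.1 The space-time optimality system

Let $H:=L_2(\Omega)$, $V:=H^1(\Omega)$, and
$$\mathcal Y:=\{y\in L_2(I;V)\cap H^1(I;V'):y(0)=0\},\qquad\mathcal Z:=L_2(I;V),\qquad\mathcal U:=L_2(I\times\omega).$$
We use the norm $\|y\|_{\mathcal Y}^2:=\|\dot y\|_{\mathcal Z'}^2+\|y\|_{\mathcal Z}^2+\|y(T)\|^2$ and put $\mathcal X:=\mathcal Y\times\mathcal Z\times\mathcal U$. Define
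$$\langle Av,w\rangle:=\int_\Omega\kappa\nabla v\cdot\nabla\bar w+\int_\Gamma\mu v\bar w,\qquad By:=\dot y+Ay.$$
If $V$ carries the energy norm, then $B:\mathcal Y\to\mathcal Z'$ is an isometric isomorphism [1, 9]. Hence $\|B\|+\|B^{-1}\|\le C$ in our norms, independently of $T$.

Let $R$ denote extension by zero from $\omega$, and set
$$\langle Dy,w\rangle:=(y(T),w(T))_H,\qquad g(w):=(y_d,w(T))_H,\qquad h(z):=(\eta,z)_{L_2(I\times\Gamma)}.$$
As in [1], the optimal triple $\bar x=(\bar y,\bar z,\bar u)$ is characterized by
$$L\bar x=\begin{pmatrix}g\\h\\0\end{pmatrix},\qquad L:=\begin{pmatrix}D&B^*&0\\B&0&-R\\0&-R^*&\lambda\end{pmatrix}:\mathcal X\to\mathcal X'.$$
Eliminating $y$ and $z$ leaves the operator $\lambda+R^*B^{-*}DB^{-1}R\ge\lambda$. Therefore
$$\|L\|\le C,\qquad\|L^{-1}\|\le C/\lambda. \tag{2.1}$$

Put $E(t):=e^{-tA}$, $y_\eta:=B^{-1}h$ and $\zeta:=\lambda^{-1}(y_d-\bar y(T))$. The optimality system gives
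$$\bar z=\lambda E(T-\cdot)\zeta,\qquad\bar u=1_\omega E(T-\cdot)\zeta,\qquad\bar y=y_\eta+B^{-1}R\bar u, \tag{2.2}$$
and
$$(\lambda+G)\zeta=f:=y_d-y_\eta(T),\qquad G:=\int_0^TE(t)1_\omega E(t)\,dt.$$
In particular, $\|\zeta\|\le C/\lambda$. For $\tau>0$, we introduce the regularized *short-time Gramian*
$$M(A):=\lambda+\int_0^{\min\{\tau,T\}}e^{-tA}1_\omega e^{-tA}\,dt.$$
Let $v:=\int_\tau^TE(t-\tau)1_\omega E(t)\zeta\,dt$ if $T>\tau$, and $v:=0$ otherwise. Since $\|E(t)\|\le e^{-ct}$,
$$M(A)\zeta=f-E(\tau)v,\qquad\|v\|\le C/\lambda. \tag{2.3}$$

### 2.2 Perturbed operators

Let $m\ge2$ be an integer and $\Lambda\ge3C_0m$. Write $\hat\nabla w:=(w,\nabla w)$. We consider operators
$$\langle Wv,w\rangle=\int_\Omega\mathbf k\hat\nabla v\cdot\hat\nabla\bar w+\int_\Gamma\mu_W\,v\bar w,$$
where the coefficients are bounded and complex, and the matrix $\mathbf k$ is smooth in $O$. We measure the coefficients by
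$$|W|_{m,\Lambda}:=\|\mathbf k\|_{L_\infty(\Omega)}+\|\mu_W\|_{L_\infty(\Gamma)}+\max_{|\beta|\le3m}\Lambda^{-|\beta|}\|\partial^\beta\mathbf k\|_{L_\infty(O)}.$$
This quantity is invariant under taking adjoints. By (1.1), it is at most $C$ for admissible operators.

An operator is *nearly admissible* if it differs from an admissible one by some $W$ with $|W|_{m,\Lambda}\le c_0$. We fix $c_0$ so small that these operators are uniformly coercive on $V$ and their coefficient matrices satisfy
$$\operatorname{Re}(\mathbf kq\cdot\bar q)\ge c|q|^2-C|q_0|^2,\qquad q=(q_0,\dots,q_n)\in\mathbb C^{n+1}. \tag{2.4}$$

We use standard facts on coercive forms, see [10]. The associated semigroup is analytic and satisfies
$$\|E(t)\|\le e^{-ct},\qquad\|E(t)\|_{H\to V}+\|E(t)\|_{V'\to H}\le Ct^{-1/2},\qquad\|E(\cdot)\|_{H\to L_2(0,\infty;V)}\le C. \tag{2.5}$$
Here $C$ depends only on the continuity and coercivity constants. The operators $E(t):H\to H$ and $E(\cdot):H\to L_2(0,\infty;V)$ depend holomorphically on $A\in\mathcal L(V,V')$, and so does $M(A)$. The derivative of $E(t)$ in the direction $W$ is
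$$-\int_0^tE(s)WE(t-s)\,ds. \tag{2.6}$$
For nearly admissible $A$ and $\xi\in H$, interior elliptic regularity shows that $E(t)\xi$ is smooth in $(0,\infty)\times O$.

**Lemma 2.1 (Off-diagonal decay).** *Let $A$ be nearly admissible and $|W|_{m,\Lambda}\le1$. Let $X,Y\subset\Omega$ have positive distance, and let $\vartheta$ be a Lipschitz function vanishing in a neighborhood of $\bar Y$. Then, for $0<s,s'\le1$,*
$$\|1_XE(s)WE(s')1_Y\|\le\frac{Ce^{-c/(s+s')}}{\sqrt{ss'}},\qquad\|\vartheta E(s)1_Y\|_{H\to V}\le\frac{Ce^{-c/s}}{\sqrt s}.$$
*The constants also depend on $X$, $Y$ and $\vartheta$.*

*Proof.* We use exponential weights as in [11]. For $\gamma\ge1$, let $\psi:=\gamma\operatorname{dist}(\cdot,Y)$ and $\|w\|_\gamma^2:=\|\nabla w\|^2+\gamma^2\|w\|^2$. The forms of $e^\psi Ae^{-\psi}$ and $e^\psi We^{-\psi}$ are uniformly bounded in this norm. The first becomes uniformly coercive after adding $C\gamma^2$. Thus (2.5) gives
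$$\|e^\psi E(s)e^{-\psi}w\|_\gamma+\|e^{-\psi}E(s)^*e^{\psi}w\|_\gamma\le Cs^{-1/2}e^{C\gamma^2s}\|w\|.$$
Let $d>0$ bound the distances of $X$ and $\operatorname{supp}\vartheta$ to $Y$ from below. The two norms in the lemma are then at most
$$C(ss')^{-1/2}e^{C\gamma^2(s+s')-\gamma d}\qquad\text{and}\qquad Cs^{-1/2}e^{C\gamma^2s-\gamma d}.$$
Minimizing over $\gamma\ge1$ proves the claim. ∎

For a compact subset of an open set, there is a smooth cutoff $\chi$ with $|\partial^\beta\chi|\le(Cm)^{|\beta|}$ for $|\beta|\le5m$. It is obtained by convolving an indicator function with $5m$ mollifiers of width $c/m$ [12, Section 1.4]. We call it an *$m$-cutoff*.

## 3 Stability of the Short-Time Gramian

Put $O_j:=\{x:\operatorname{dist}(x,\Sigma)<j\delta\}$, where $\delta>0$ is so small that $\overline{O_4}\subset O$. From now on,
$$\tau:=c_*m^{-3}\Lambda^{-2}. \tag{3.1}$$
The constant $c_*\le1$ will be decreased finitely many times. No constant in this section depends on $m$ or $\Lambda$.

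Up to and including Proposition 3.4, the operator $A$ is nearly admissible, $\xi\in H$, $z(t):=E(t)\xi$ and $0<t\le\tau$.

### 3.1 Derivatives near the interface

We denote by $\nabla^j$ the tensor of all derivatives of order $j$.

**Lemma 3.1.** *Fix a compact set $K\subset O$. If $c_*$ is small enough, then*
$$\|\nabla^jz(t)\|_K\le(C_1m/t)^{j/2}\|\xi\|,\qquad0\le j\le3m.$$

*Proof.* Fix $\phi\in C_c^\infty(O)$ with $0\le\phi\le1$ and $\phi=1$ on $K$. With $\phi^0:=1$ on $\Omega$, set
$$\mathcal E_j:=\|\phi^j\nabla^jz\|^2,\qquad\mathcal D_j:=\|\phi^j\hat\nabla\nabla^jz\|^2.$$
Then $\mathcal E_j\le\mathcal D_{j-1}$ for $j\ge1$. For these $j$, the differentiated equation gives
$$\tfrac12\dot{\mathcal E}_j=-\operatorname{Re}\int_O\nabla^j(\mathbf k\hat\nabla z)\cdot\hat\nabla(\phi^{2j}\nabla^j\bar z).$$
By the Leibniz rule,
$$\hat\nabla(\phi^{2j}\nabla^jz)=\phi^j(\phi^j\hat\nabla\nabla^jz+r_1),\qquad\phi^j\nabla^j(\mathbf k\hat\nabla z)=\mathbf k\phi^j\hat\nabla\nabla^jz+r_2,$$
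where
$$\|r_1\|\le Cm\,\mathcal D_{j-1}^{1/2},\qquad\|r_2\|\le\sum_{l=1}^j(Cm\Lambda)^l\,\mathcal D_{j-l}^{1/2}.$$
Using (2.4) and Young's inequality, we obtain
$$\dot{\mathcal E}_j+c_1\mathcal D_j\le\sum_{l=1}^j(Cm^2\Lambda^2)^l\,\mathcal D_{j-l}.$$
For $j=0$, this holds by coercivity.

Let $t_0>0$ and $w(t):=c_1(t-t_0)/(6m)$. For $t_0\le t\le\tau$, we have $\frac d{dt}w^j\le\frac{c_1}2w^{j-1}$ when $1\le j\le3m$. Hence
$$\frac d{dt}\sum_{j=0}^{3m}w^j\mathcal E_j\le\Big(-\frac{c_1}2+\sum_{l\ge1}(C\tau m\Lambda^2)^l\Big)\sum_{j=0}^{3m}w^j\mathcal D_j\le0$$
for small $c_*$. At $t_0$, the sum on the left equals $\|z(t_0)\|^2\le\|\xi\|^2$. Letting $t_0\to0$ gives the claim with $C_1=6/c_1$. ∎

In this section we take $K=\overline{O_4}$. The next lemma replaces $\|\xi\|$ by the observed norm, up to an exponentially small term.

**Lemma 3.2.** *There is $C_2\ge\sqrt{2C_1}$ such that, with $\Xi:=C_2m^{3/2}t^{-1/2}$,*
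$$\|\partial^\beta z(t)\|_{\omega\cap O_1}\le C\,\Xi^{|\beta|}\big(\|z(t)\|_\omega+e^{-m}\|\xi\|\big),\qquad|\beta|\le m+1.$$

*Proof.* By the cone condition, $\omega\cap O_1$ is a finite union of open sets $X$ with $X+\mathcal C\subset\omega$. Here $\mathcal C$ depends on $X$ and is a closed convex cone with nonempty interior, cut off at a fixed radius smaller than $\delta$.

Fix $X$ and $n$ independent unit directions of $\mathcal C$. A derivative $\partial^\beta$ of order $j$ is a linear combination of products $\partial_{a_1}\cdots\partial_{a_j}$ of derivatives in these directions. The moduli of the coefficients sum to at most $C^j$. It therefore suffices to estimate these products on $X$.

Put
$$r:=e^{-2}(mt/C_1)^{1/2},\qquad\Xi_1:=2m^2/r\ge(C_1m/t)^{1/2}.$$
By Markov's inequality and the Hahn–Banach theorem, there is a measure $\sigma$ on $[0,r]$ of total variation at most $\Xi_1$ such that $\pi'(0)=\int\pi\,d\sigma$ for all polynomials $\pi$ of degree less than $m$. Define
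$$\tilde\partial_aw(x):=\int w(x+sa)\,d\sigma(s).$$
For a set $Y$ and $Y':=Y+[0,r]a$, the inequality of Minkowski and Taylor's formula give
$$\|\tilde\partial_aw\|_Y\le\Xi_1\|w\|_{Y'},\qquad\|(\partial_a-\tilde\partial_a)w\|_Y\le\Xi_1\frac{r^m}{m!}\|\partial_a^mw\|_{Y'}.$$

For small $c_*$, any sum of at most $m+1$ such displacements lies in $\mathcal C$. All points used below thus lie in $\omega\cap O_2$. In particular,
$$\|\tilde\partial_{a_1}\cdots\tilde\partial_{a_j}z\|_X\le\Xi_1^j\|z\|_\omega.$$
The difference between the two products is
$$\prod_{i=1}^j\partial_{a_i}-\prod_{i=1}^j\tilde\partial_{a_i}=\sum_{i=1}^j\tilde\partial_{a_1}\cdots\tilde\partial_{a_{i-1}}(\partial_{a_i}-\tilde\partial_{a_i})\partial_{a_{i+1}}\cdots\partial_{a_j}.$$
By Lemma 3.1 and $m!\ge(m/e)^m$, the $i$-th summand applied to $z$ has norm on $X$ at most
$$\Xi_1^i\frac{r^m}{m!}(C_1m/t)^{(m+j-i)/2}\|\xi\|\le\Xi_1^je^{-m}\|\xi\|.$$
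We absorb the factor $jC^j$ into $\Xi^j$. ∎

### 3.2 Iterated commutators

Let $|W|_{m,\Lambda}\le1$, and let $\chi$ be an $m$-cutoff supported in $O_4$ with $\chi=1$ on $O_3$. Define $W_0$ by multiplying the coefficient matrix of $W$ by $\chi$ and dropping the boundary term. Then
$$W_{j+1}:=AW_j-W_jA$$
defines differential operators with smooth coefficients supported in $O_4$. Each commutator raises the order by only one.

**Lemma 3.3.** *If $c_*$ is small enough and $0\le j\le m$, then $W_j=\sum_{|\beta|\le j+2}w_{j,\beta}\,\partial^\beta$ with*
$$\frac{t^{j+1}}{(j+1)!}\sum_\beta\|w_{j,\beta}\|_{L_\infty}\Xi^{|\beta|}\le Cm^3e^{-j}.$$
*The same holds for the formal adjoint $W_j^*$.*

*Proof.* In $O$, the coefficients of $A$ and $W_0$ satisfy $|\partial^\gamma k|\le C\Lambda_1^{|\gamma|}$ for $|\gamma|\le3m$, where $\Lambda_1=C\Lambda$. By (3.1), we may assume $\Xi\ge4(m+2)\Lambda_1$.

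Expand all operators into monomials
$$\pm(\partial^{\gamma_0}k_0)\cdots(\partial^{\gamma_j}k_j)\,\partial^\beta,$$
where the $k_i$ are such coefficients. Give this monomial the weight $\Lambda_1^{\sum|\gamma_i|}\Xi^{|\beta|}$. Both $A$ and $W_0$ consist of at most $C$ monomials, each of weight at most $\Xi^2$.

Take the commutator of a monomial of $A$ with a monomial that has $j+1$ factors, order at most $j+2$ and weight $\varpi$. The terms in which no derivative falls on a coefficient cancel. For $l\ge1$, there are at most $2(2j+4)^l$ terms in which exactly $l$ derivatives do so. Each has order at most $j+3$ and weight at most $\varpi\,\Xi^2(\Lambda_1/\Xi)^l$. Summing over $l$ gives a total weight of at most $C(j+2)\Lambda\Xi\,\varpi$.

By induction, $W_j$ has order at most $j+2$ and total weight at most $C(j+1)!\,\Xi^2(C\Lambda\Xi)^j$. At most $2j+2\le3m$ derivatives occur in each monomial. The expression in the lemma is therefore bounded by
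$$Ct\,\Xi^2\,(Ct\Lambda\Xi)^j.$$
Now $t\,\Xi^2=C_2^2m^3$ and $t\Lambda\Xi\le C_2\sqrt{c_*}$, which gives the bound. Finally, $(-1)^jW_j^*$ is the corresponding iterated commutator of $A^*$ and $W_0^*$. ∎

### 3.3 The relative perturbation bound

**Proposition 3.4.** *Let $|W|_{m,\Lambda}\le1$ and $z_W(t):=\int_0^tE(s)WE(t-s)\xi\,ds$. For $0<\tau'\le\tau$,*
$$\|z_W\|_{(0,\tau')\times\omega}\le Cm^3\big(\|z\|_{(0,\tau')\times\omega}+e^{-m}\|\xi\|\big).$$

*Proof.* By (3.1), we may assume $e^{-c/t}\le e^{-m}$ for the constants $c$ of Lemma 2.1 that occur below.

*Step 1: Localization near $\Sigma$.* Let $\vartheta$ be Lipschitz, zero on $O_2$ and one outside $O_3$. The form of $W-W_0$ is unchanged if its test function is multiplied by $\vartheta$. Lemma 2.1 for $A^*$ and (2.5) give
$$\|1_{O_1}E(s)(W-W_0)E(t-s)\|\le C\big(s(t-s)\big)^{-1/2}e^{-m}.$$
On $O_1$, replacing $W$ by $W_0$ thus changes $z_W(t)$ by at most $Ce^{-m}\|\xi\|$.

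*Step 2: Expansion near $\Sigma$.* Put $F_j(s):=E(s)W_jE(t-s)\xi$ for $0\le s<t$. Since $W_jE(t-s)\xi\in C_c^\infty(O)$, we have $F_j'=-F_{j+1}$. We claim that
$$\frac{t^{j+1}}{(j+1)!}\|F_j(s)\|\le Cm^3e^{-j}\|\xi\|,\qquad j\le m. \tag{3.2}$$
For $s\le t/2$, apply Lemmas 3.1 and 3.3 to $W_jE(t-s)$, using $(2C_1m/t)^{1/2}\le\Xi$. For $s\ge t/2$, apply them to $W_j^*E(s)^*$ and use duality. This proves (3.2).

In particular, the $F_j$ stay bounded as $s\to t$. Repeated integration by parts yields
$$\int_0^tF_0(s)\,ds=\sum_{j=0}^{m-1}\frac{(-1)^jt^{j+1}}{(j+1)!}W_jz(t)+(-1)^m\int_0^t\frac{(t-s)^m}{m!}F_m(s)\,ds. \tag{3.3}$$
By (3.2), the last term has norm at most $Cm^3e^{-m}\|\xi\|$. The sum consists of differential operators applied to $z(t)$, so Lemmas 3.2 and 3.3 bound it on $\omega\cap O_1$. Together with Step 1,
$$\|z_W(t)\|_{\omega\cap O_1}\le Cm^3\big(\|z(t)\|_\omega+e^{-m}\|\xi\|\big). \tag{3.4}$$

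*Step 3: The rest of $\omega$.* The sets $X:=\omega\setminus O_1$ and $Y:=\Omega\setminus\omega$ have disjoint closures. Write
$$z_W(t)=\int_0^tE(t-s)WE(s/2)(1_\omega+1_Y)z(s/2)\,ds.$$
By (2.5), Lemma 2.1 and the substitution $s=\sigma t$,
$$\|z_W(t)\|_X\le C\int_0^1\frac{\|z(\sigma t/2)\|_\omega}{\sqrt{\sigma(1-\sigma)}}\,d\sigma+Ce^{-m}\|\xi\|.$$
The $L_2(0,\tau')$ norm of the numerator is bounded both by $\|\xi\|$ and by $(2/\sigma)^{1/2}\|z\|_{(0,\tau')\times\omega}$. We use the first bound for $\sigma<e^{-2m}$ and the second otherwise. This gives
$$\|z_W\|_{(0,\tau')\times X}\le Cm\|z\|_{(0,\tau')\times\omega}+Ce^{-m}\|\xi\|.$$
Combining this with (3.4) completes the proof. ∎

**Theorem 3.5 (Stability of the short-time Gramian).** *Let $A$ be admissible, $e^{-2m}\le\lambda\le1$, and let $\tau$ be given by (3.1). For all $W$ with $|W|_{m,\Lambda}\le c\,m^{-3}$, the operator $M(A+W)$ is invertible on $H$, and*
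$$\|M(A+W)^{-1}\|\le3/\lambda.$$

*Proof.* Let $\tau':=\min\{\tau,T\}$ and $\xi\in H$. For $0\le\theta\le1$, define
$$\Phi_W(\theta):=\big(\sqrt\lambda\,\xi,\ 1_\omega e^{-(\cdot)(A+\theta W)}\xi\big)\in H\times L_2((0,\tau')\times\omega).$$
Since $e^{-m}\le\sqrt\lambda$, formula (2.6) and Proposition 3.4 give $\|\Phi_W'\|\le\frac15\|\Phi_W\|$ for small $c$. With $\Phi_0:=\Phi_W(0)$, Gronwall's lemma yields
$$\|\Phi_W(1)-\Phi_0\|\le(e^{1/5}-1)\|\Phi_0\|\le\tfrac14\|\Phi_0\|.$$
The same holds for $W^*$. Since $A=A^*$,
$$\operatorname{Re}(M(A+W)\xi,\xi)_H=\operatorname{Re}\big(\Phi_W(1),\Phi_{W^*}(1)\big)\ge\big(1-\tfrac12-\tfrac1{16}\big)\|\Phi_0\|^2\ge\tfrac\lambda3\|\xi\|^2.$$
The Lax–Milgram lemma proves the claim. ∎

**Remark 3.6 (Relation to existing methods).** Commutator expansions such as (3.3) are classical. They are used in [13] to approximate heat kernels at small times. Here we expand to an order comparable to $\ln(1/\lambda)$, and Lemma 3.2 bounds every term by the observed norm. As a result, the permitted size of perturbations is a negative power of $\ln(1/\lambda)$ instead of $\sqrt\lambda$.

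## 4 Reduced Spaces for Parametrized Problems

Let $\mathcal P:=[-1,1]^Q$. The data $y_d$ and $\eta$ are fixed, and $\bar x(p)$ denotes the optimal triple for the parameter $p$.

### 4.1 Kolmogorov widths

**Theorem 4.1.** *Let $\kappa(p)$ and $\mu(p)$ be affine in $p$, and let Assumption 1.2 hold for all $p\in\mathcal P$. Then $\mathcal M:=\{\bar x(p):p\in\mathcal P\}\subset\mathcal X$ satisfies*
$$d_N(\mathcal M)\le\varepsilon\qquad\text{for all }N\ge C\ell^{4Q+3n+1}.$$
*The constant is independent of $\lambda,\varepsilon\in(0,1]$, of $T$, and of the normalized data.*

*Proof.* Let $m\ge2$ satisfy $e^{-2m}\le\lambda$, and take $\Lambda=3C_0m$. Then $\tau=cm^{-5}$. By Theorem 3.5, $M(p)^{-1}:=M(A(p))^{-1}$ is holomorphic and bounded by $3/\lambda$ in the complex neighborhood of $\mathcal P$ of radius $\rho:=cm^{-3}$.

*Step 1: The long-time part.* Put $F(p):=e^{-(\tau/m)A(p)}$. By (2.5), $\|F\|\le1$ and $\|F\|_{H\to V}\le Cm^3$.

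Let $\Pi$ be the orthogonal projection in $H$ onto piecewise constants on a Cartesian grid of mesh size $cm^{-3}$. By extension from $\Omega$ and the Poincaré inequality,
$$\operatorname{rank}\Pi\le Cm^{3n},\qquad\|(1-\Pi)F(p)\|\le e^{-1}\quad(p\in\mathcal P).$$
With $F_\perp:=(1-\Pi)F$, we have
$$E(\tau)=F^m=\sum_{j=0}^{m-1}F^j\,\Pi F\,F_\perp^{m-1-j}+F_\perp^m.$$

Write (2.2) as $\bar x(p)=(y_\eta(p),0,0)+S(p)\zeta(p)$. The maps $y_\eta(p)\in\mathcal Y$, $f(p)\in H$ and $S(p):H\to\mathcal X$ are holomorphic and bounded by $C$ in a fixed complex neighborhood of $\mathcal P$. Define
$$x_0:=(y_\eta,0,0)+SM^{-1}f,\qquad S_j:=SM^{-1}F^j\big|_{\operatorname{ran}\Pi}.$$
By (2.3), for each $p\in\mathcal P$ there are $v_j(p)\in\operatorname{ran}\Pi$ with $\|v_j(p)\|\le C/\lambda$ and
$$\Big\|\bar x(p)-x_0(p)-\sum_{j=0}^{m-1}S_j(p)v_j(p)\Big\|_{\mathcal X}\le C\lambda^{-2}e^{-m}. \tag{4.1}$$
No regularity of $p\mapsto v_j(p)$ will be needed.

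*Step 2: Polynomial approximation.* The functions $x_0$ and $S_j$ are holomorphic and bounded by $C/\lambda$ in the $\rho$-neighborhood of $\mathcal P$. Their Chebyshev coefficients with index $\beta\in\mathbb N_0^Q$ therefore have norm at most $C\lambda^{-1}e^{-c\rho|\beta|}$. Truncation at degree $d$ in each variable has error at most $C\lambda^{-1}\rho^{-Q}e^{-c\rho d}$. For a suitable $d\le Cm^4$, this is at most $C\lambda^{-1}m^{-1}e^{-m}$.

Let $X$ be spanned by the retained coefficients of $x_0$ and the ranges of the retained coefficients of the $S_j$. These coefficients are real. By (4.1),
$$\dim X\le(d+1)^Q(1+Cm^{3n+1})\le Cm^{4Q+3n+1},\qquad\sup_{p\in\mathcal P}\operatorname{dist}(\bar x(p),X)\le C\lambda^{-2}e^{-m}.$$
It remains to choose $m=\lceil C\ell\rceil$. ∎

### 4.2 A greedy method

Start with $X_0:=\{0\}$. Given $X_N\subset\mathcal X$, let $x_N(p)$ minimize the residual
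$$\|L(p)x-(g,h,0)^\top\|_{\mathcal X'}$$
over $x\in X_N$, and let $r_N(p)$ be the minimal value. Form $X_{N+1}$ by adding the exact snapshot $\bar x(p)$ at a maximizer of $r_N$ over $\mathcal P$.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, this method satisfies*
$$\sup_{p\in\mathcal P}\|\bar x(p)-x_N(p)\|_{\mathcal X}\le\varepsilon\qquad\text{for all }N\ge C\ell^{4Q+3n+1}.$$

*Proof.* By (2.1),
$$c\lambda\operatorname{dist}(\bar x(p),X_N)\le c\lambda\|\bar x(p)-x_N(p)\|_{\mathcal X}\le r_N(p)\le C\operatorname{dist}(\bar x(p),X_N).$$
The method is thus a weak greedy algorithm with constant $\gamma=c\lambda$. For a compact subset of the unit ball of a Hilbert space, the distance to the weak greedy space after $2N$ steps is at most $\sqrt2\,\gamma^{-1}\sqrt{d_N}$ [14, Corollary 3.3(i)].

Our set $\mathcal M$ is compact and lies in a ball of radius $C/\lambda$. The error after at least $2N$ steps is therefore at most $C\lambda^{-5/2}d_N(\mathcal M)^{1/2}$. Apply Theorem 4.1 with accuracy $c\lambda^5\varepsilon^2$. ∎

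Since $L(p)$ is affine, the usual offline/online decomposition gives the coefficients of $x_N(p)$ in $O(Q^2N^2+N^3)$ arithmetic operations.

**Remark 4.3 (Relation to existing methods, continued).** With finitely many actuators, Gramians have rapidly decaying eigenvalues, see [15]. This fails for distributed control. For $\omega=\Omega$, for instance, $G=(1-e^{-2TA})(2A)^{-1}$ has about $\lambda^{-n/2}$ eigenvalues above $\lambda$. Only the long-time part has small numerical rank, and Theorem 3.5 handles the rest. The iteration of a fixed contraction in Step 1 follows an idea used for hierarchical matrices in [16].

## 5 Space-Time Discretization of the Control

The exponent in Theorem 4.1 grows with $Q$. For locally analytic targets, we now remove this dependence for the control and make the space explicit.

**Assumption 5.1.** We have $\bar\omega\subset O$ and $\|\partial^\beta y_d\|_{L_\infty(O)}\le C_0^{|\beta|+1}|\beta|!$ for all $\beta$. Every point of $\bar\omega$ equals $\Psi(0)$ for some analytic chart $\Psi:(-3,3)^n\to O$ in which $\Psi^{-1}(\omega)$ is, up to a null set, a union of orthants of the cube.

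The geometric condition holds for domains with analytic boundary, for boxes and for Lipschitz polygons in the plane.

Fix finitely many such charts $\Psi_k$ and a measurable partition of $\omega$ into sets $\omega_k\subset\Psi_k((-1,1)^n)$. We use two spaces of discontinuous piecewise polynomials of degree less than $m$.

- The space $\mathbb S_m$ on $(-1,1)$ has the nodes $\pm(1+c_2m^{-5})^{-j}$, $j=0,1,\dots$, down to the first pair of modulus at most $e^{-2m}$.
- The space $\mathbb T_m$ on $(0,\infty)$ has the nodes $0$ and $e^{-2m}(4/3)^j$, $j=0,1,\dots$, up to the first node beyond $C_3m$. Its functions vanish after that node.

Here $c_2$ is a sufficiently small and $C_3$ a sufficiently large constant. Let $\mathcal U_m\subset\mathcal U$ consist of all functions that have the form
$$u(t,x)=w_k\big(T-t,\Psi_k^{-1}(x)\big)\ \text{ on }I\times\omega_k,\qquad w_k\in\mathbb T_m\otimes\mathbb S_m^{\otimes n}.$$
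Since $\dim\mathbb S_m\le Cm^7$ and $\dim\mathbb T_m\le Cm^2$, we have $\dim\mathcal U_m\le Cm^{7n+2}$.

**Theorem 5.2.** *Let Assumptions 1.2 and 5.1 hold, and let $m\ge2$ and $e^{-2m}\le\lambda\le1$. For all admissible coefficients and all such normalized data,*
$$\operatorname{dist}(\bar u,\mathcal U_m)\le C\lambda^{-2}e^{-m}.$$
*In particular, the set of all these controls has width at most $\varepsilon$ in dimension $C\ell^{7n+2}$.*

*Proof.* Take $\Lambda=C_4m^2$ with $C_4$ large, so that $\tau=cm^{-7}$. Let $K\subset O$ be a compact neighborhood of all the sets $\Psi_k([-2,2]^n)$.

*Step 1: A locally smooth right-hand side.* Extend $\eta$ and $y_\eta$ by zero to negative times. Then
$$y_\eta(T)=E(\tau)y_\eta(T-\tau)+r,\qquad(r,w)_H=\int_0^\tau\big(\eta(T-s),E(s)w\big)_{L_2(\Gamma)}\,ds.$$
We have $\|r\|\le C$. Lemma 2.1 with $Y=K$ and $\vartheta=1$ near $\Gamma$ gives $\|r\|_K\le Ce^{-m}$. Set
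$$\tilde f:=y_d-E(\tau)\big(v+y_\eta(T-\tau)\big)-1_{\Omega\setminus K}\,r,\qquad\tilde\zeta:=M(A)^{-1}\tilde f,\qquad\tilde z(t):=E(t)\tilde\zeta.$$
By (2.3) and Lemma 3.1,
$$\|\zeta-\tilde\zeta\|\le\frac{Ce^{-m}}\lambda,\qquad\|\tilde f\|\le\frac C\lambda,\qquad\|\nabla^j\tilde f\|_{\operatorname{int}K}\le\frac C\lambda(Cm^4)^j\quad(j\le m). \tag{5.1}$$
In view of (2.2), it suffices to approximate $\tilde z$ in each chart.

*Step 2: Flows that preserve $\omega$.* Fix a chart $\Psi$ and a coordinate $x_i$. Let $\chi$ be an $m$-cutoff supported in $\Psi((-2,2)^n)$ and equal to one on $\Psi([-1,1]^n)$. Consider the vector field
$$Z:=\chi\,\Psi_*(x_i\partial_i).$$
Its flow preserves every orthant of the chart. Composition with the flow thus defines a group $U_\theta$ of isomorphisms of $H$ and of $V$ that commutes with $1_\omega$. With $A_\theta:=U_\theta AU_{-\theta}$, we obtain
$$U_\theta\tilde z(t)=e^{-tA_\theta}M(A_\theta)^{-1}U_\theta\tilde f. \tag{5.2}$$

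The flow only moves points in $\operatorname{supp}\chi$, near which $\kappa$ and $\tilde f$ are smooth. Hence $\theta\mapsto(A_\theta,U_\theta\tilde f)$ is smooth with values in $\mathcal L(V,V')\times H$. Its $j$-th derivative at zero is $(A^{(j)},Z^j\tilde f)$, where $A^{(0)}:=A$ and $A^{(j+1)}:=ZA^{(j)}-A^{(j)}Z$.

Integration by parts shows that this commutator removes the boundary term and changes the coefficient matrix by
$$\mathbf k\ \mapsto\ Z\mathbf k-\mathbf k\mathbf a-(\mathbf a+\mathbf b)^\top\mathbf k.$$
The nonzero entries of $\mathbf a$ and $\mathbf b$ are $\mathbf a_{ll'}=\partial_lZ_{l'}$ and $\mathbf b_{l0}=\partial_l\operatorname{div}Z$ for $l,l'\ge1$.

For $j\le m$, the coefficients of $A^{(j)}$ are therefore sums of products of at most $m+1$ derivatives of $\kappa$ and $Z$. Differentiating such a product gives at most $m+1$ terms, each with an additional factor $Cm$ in its bound. Multiplication by $\mathbf a$ or $\mathbf b$ costs at most $Cm^2$. After up to $3m$ further derivatives, no factor has order above $5m$. Thus the derivatives of order $l\le3m$ of these coefficients are bounded by $C(Cm^2)^{j+l}$. The same counting applies to $Z^j\tilde f$, where we also use (5.1). For large $C_4$, we conclude that
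$$|A^{(j)}|_{m,\Lambda}\le(Cm^2)^j,\qquad\|Z^j\tilde f\|\le C\lambda^{-1}(Cm^4)^j,\qquad1\le j\le m. \tag{5.3}$$

*Step 3: Cauchy estimates.* The right-hand side of (5.2) is smooth in $\theta$ near zero, with values in $L_2(0,\infty;H)$. By the chain rule, its derivatives of order at most $m$ at zero are unchanged if we replace $A_\theta$ and $U_\theta\tilde f$ by their Taylor polynomials of degree $m$.

Let $\theta$ now be complex with $|\theta|\le cm^{-5}$. By (5.3), the first polynomial differs from $A$ by an operator to which Theorem 3.5 applies. The second is bounded by $C/\lambda$. The modified right-hand side is thus holomorphic and bounded by $C\lambda^{-2}$ on this disc. Cauchy's estimates give
$$\|Z^j\tilde z\|_{(0,\infty)\times\Omega}\le C\lambda^{-2}j!\,(Cm^5)^j\le C\lambda^{-2}(Cm^6)^j,\qquad j\le m.$$

Let $\hat z(t,x):=\tilde z(t,\Psi(x))$ on $(0,\infty)\times(-1,1)^n$. Since $x_i^m\partial_i^m=\prod_{j=0}^{m-1}(x_i\partial_i-j)$, we obtain
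$$\|x_i^m\partial_i^m\hat z\|_{L_2}\le C\lambda^{-2}(Cm^6)^m. \tag{5.4}$$

*Step 4: Approximation.* The error of the tensor-product $L_2$ projection is at most the sum of the one-dimensional projection errors. On an interval of length $b$, the error for a function $w$ is at most $b^m\|w^{(m)}\|_{L_2}/m!$.

In the variable $x_i$, estimate (5.4) bounds the total error on the noncentral elements by
$$C\lambda^{-2}\,\frac{(c_2m^{-5})^m(Cm^6)^m}{m!}\le C\lambda^{-2}e^{-m},$$
provided $c_2$ is small. On the central element, the one-dimensional Sobolev inequality bounds the error by $Ce^{-m}\|\tilde z\|_{L_2(0,\infty;V)}\le Ce^{-m}/\lambda$.

In time, the spectral theorem gives
$$\|t^m\partial_t^m\tilde z\|_{L_2(0,\infty;H)}\le C\,m!\,\|\tilde\zeta\|.$$
The geometric elements thus contribute at most $C3^{-m}/\lambda$. The first element and the tail contribute at most $Ce^{-m}/\lambda$, because $\|\tilde z(t)\|\le Ce^{-ct}/\lambda$. ∎

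**Corollary 5.3.** *Under the assumptions of Theorem 5.2, let $u_m$ minimize $J$ over controls in $\mathcal U_m$, with the state equation solved exactly. Then $\|\bar u-u_m\|_{\mathcal U}\le C\lambda^{-5/2}e^{-m}$.*

*Proof.* The reduced Hessian is symmetric with spectrum in $[\lambda,C]$. Apply Céa's lemma. ∎

**Remark 5.4 (Relation to existing methods, continued).** Deducing regularity from an artificial parameter is known as the parameter trick, see [17]. Geometric meshes in time are standard [18], and robust exponential convergence is known for reaction–diffusion problems [19]. The new ingredient is (5.4). It controls derivatives along $\partial\omega$ up to the final time, with a power of $1/\lambda$ that does not grow with the order of the derivative.

## 6 Lower Bounds

In this section $\eta=0$ and $p\in[1,2]$. The constants may depend on $T$, and $K$ denotes a large number. We reverse time in the controls, so that
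$$\bar u(p)=F_p(\lambda+F_p^*F_p)^{-1}y_d,\qquad(F_p\xi)(t):=R^*e^{-tA(p)}\xi. \tag{6.1}$$
In both examples the controls stay bounded as $\lambda\to0$, so the lower bounds are not an effect of scaling. Both proofs produce many almost orthogonal solutions, as is done for waves in [20].

### 6.1 A logarithm is necessary

**Theorem 6.1.** *Let $\Omega$ and $\omega\Subset\Omega$ have smooth boundaries, and let $\kappa(p)=p\,\mathrm{Id}$ and $\mu(p)=p$. For every sufficiently small $\lambda$, there is a target $y_d$, depending on $\lambda$, with $\|y_d\|\le1$ and*
$$\sup_p\|\bar u(p)\|_{\mathcal U}\le C,\qquad d_N\big(\{\bar u(p)\}_p\big)\ge c\quad\text{for }N\le c\ln(1/\lambda).$$

*Proof.* Here $A(p)=pA$, and we write $E(t)=e^{-tA}$. We use null controllability of the Robin heat equation on a smooth domain [21]: every $E(T)\xi$ equals $\int_0^TE(s)1_\omega u(s)\,ds$ for some $u$ with $\|u\|_{\mathcal U}\le C\|\xi\|$. After rescaling time, this gives
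$$E(T)\xi=F_p^*u_p,\qquad\|u_p\|_{\mathcal U}\le C\|\xi\|,\qquad p\in[1,2]. \tag{6.2}$$

*Step 1: An oscillating solution.* For small $r$, choose coordinates such that $re_1\in\partial\omega$, the ball $B(-re_1,2r)$ avoids $\omega$, and $\overline{B(0,3r)}\subset\Omega$. Put
$$\varphi(x):=|x|^2-r^2,\qquad\omega':=\omega\cap B(re_1,r/4).$$
Then $\varphi\ge0$ on $\omega$. Comparison with the exterior ball and with an interior tangent ball gives $|\{x\in\omega:\varphi<s\}|\asymp s^{(n+1)/2}$ for small $s$. Hence, for bounded $t>0$,
$$\int_\omega e^{-\varphi/t}\asymp\int_{\omega'}e^{-\varphi/t}\asymp t^{(n+1)/2}. \tag{6.3}$$

We use a heat kernel with an imaginary pole, as in [22]. With $q:=\varphi-2irx_1$, the function
$$w:=\partial_t\big(t^{-n/2}e^{-q/(4t)}\big)=t^{-n/2-2}\Big(\frac q4-\frac{nt}2\Big)e^{-q/(4t)}$$
solves the heat equation. Let $\chi\in C_c^\infty(B(0,3r))$ equal one on $B(0,2r)$, and put $\xi:=\chi w(1/K)$. The commutator $[\Delta,\chi]w$ is supported where $\varphi\ge3r^2$, so it stays bounded as $t\to0$. Duhamel's formula gives
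$$\|E(t)\xi-\chi w(t+1/K)\|\le C\quad(0\le t\le2T),\qquad\|\xi\|\le e^{CK}. \tag{6.4}$$
In particular, $\|E(T)\xi\|\le C$. By (6.3), we also have $\|F_p\xi\|_{\mathcal U}\le CY$, where $Y:=K^{(n+5)/4}$.

*Step 2: The target.* Consider first the complex target $y_d:=F_1^*F_1\xi$, which has norm at most $CY$. With $G_t:=\int_0^tE(s)1_\omega E(s)\,ds$, we have $F_p^*F_p=G_{pT}/p$. Hence
$$(\lambda+F_p^*F_p)\,p\xi-y_d=\lambda p\,\xi+E(T)G_{(p-1)T}E(T)\xi.$$
The operator $F_p(\lambda+F_p^*F_p)^{-1}$ has norm at most $\lambda^{-1/2}$, and its product with $F_p^*$ has norm at most one. Take $K:=c\ln(1/\lambda)$ with small $c$. Then (6.1), (6.2) and (6.4) give
$$\|\bar u(p)-pF_p\xi\|_{\mathcal U}\le2\sqrt\lambda\,e^{CK}+C\le C. \tag{6.5}$$

*Step 3: Almost orthogonality.* Fix a nonzero $\psi\in C_c^\infty(2,3)$ with $0\le\psi\le1$, and set
$$g_p(t,x):=Y^{-1}p\,\psi(Kt)\,1_{\omega'}(x)\,w(pt+1/K,x).$$
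In the variable $s=Kt$, this reads
$$g_p=Y^{-1}K^{n/2+2}\,a_p(s,x)\exp\Big(\frac{iKrx_1}{2(1+ps)}\Big).$$
On $\omega'$, the amplitude satisfies $|a_p|\ge c\,\psi(s)e^{-K\varphi}$ and $|a_p|+|\partial_sa_p|\le Ce^{-cK\varphi}$. Thus $\|g_p\|_{\mathcal U}\asymp1$ by (6.3).

For $p\in[1,2]$ and $s\in[2,3]$, we have
$$\partial_p\partial_s\frac1{1+ps}=\frac{ps-1}{(1+ps)^3}\ge c.$$
The phase of $g_p\overline{g_{p'}}$ therefore has an $s$-derivative of modulus at least $cK|p-p'|$. Its second derivative has modulus at most $CK|p-p'|$. One integration by parts gives
$$|(g_p,g_{p'})_{\mathcal U}|\le\frac C{1+K|p-p'|}.$$

The operator $\int_1^2(\cdot,g_p)\,g_p\,dp$ thus has trace at least $c$ and Hilbert–Schmidt norm at most $CK^{-1/2}$. For every orthogonal projection $\Pi$ of rank at most $N$,
$$\int_1^2\|g_p-\Pi g_p\|_{\mathcal U}^2\,dp\ge c-C\sqrt{N/K}.$$

By (6.4) and (6.5), $g_p$ differs by at most $C/Y$ from $\psi(K\cdot)1_{\omega'}\bar u(p)/Y$. Multiplication by $\psi(K\cdot)1_{\omega'}$ is a contraction. So the complex width of $\{\bar u(p)/Y\}_p$ is at least $c$ for $N\le cK$.

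The complex width in dimension $2N$ is at most the sum of the widths of the real and imaginary parts in dimension $N$. Hence the real or the imaginary part of $y_d/(CY)$ is a target with the stated properties. ∎

### 6.2 General control operators

The formulation in [1] allows an arbitrary bounded control operator. Theorem 4.1 does not extend that far.

**Proposition 6.2.** *Let $\Omega=(0,1)^2$ and $\kappa(p)=\operatorname{diag}(1,p)$. Let $\mu(p)$ be $1$ on the vertical sides and $p$ on the horizontal sides. There is an orthogonal projection $R$ in $H$ such that the following holds when $1_\omega$ is replaced by $R$ and $\mathcal U=L_2(I;H)$. For every sufficiently small $\lambda$, some target with $\|y_d\|\le1$ gives*
$$\sup_p\|\bar u(p)\|_{\mathcal U}\le C,\qquad d_N\big(\{\bar u(p)\}_p\big)\ge c\quad\text{for }N\le c\lambda^{-1/4}.$$

*Proof.* The orthonormal eigenfunctions $\phi_{j,k}$, $j,k\ge0$, do not depend on $p$. Their eigenvalues are $\sigma_j+p\sigma_k$, where $\sigma_j=\pi^2j^2+O(1)$ are the one-dimensional Robin eigenvalues.

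For each power of two $K\ge4$ and $K\le k<2K$, put
$$j(k):=k+K/4,\qquad f_k^\pm:=(\phi_{j(k),0}\pm\phi_{0,k})/\sqrt2.$$
All these functions are orthonormal. Let $R$ project onto the closed span of the $f_k^+$. Then (6.1) decouples into the blocks $\operatorname{span}\{f_k^+,f_k^-\}$.

Fix a large $K$. The two eigenvalues $a,a'\asymp K^2$ of block $k$ coincide at
$$p_k=\big(1+K/(4k)\big)^2+O(K^{-2}).$$
Thus $|a-a'|\asymp K^2|p-p_k|$ and $|p_k-p_{k'}|\ge c|k-k'|/K$. Moreover,
$$F_pf_k^\pm=\tfrac12(e^{-at}\pm e^{-a't})f_k^+.$$
For $b,b'$ in a compact subset of $(0,\infty)$, the functions $e^{-bs}+e^{-b's}$ and $(e^{-bs}-e^{-b's})/(b-b')$ are uniformly bounded in $L_2(0,\infty)$ and uniformly independent in $L_2(0,1)$. Substituting $s=K^2t$ gives
$$\|F_p(\xi_+f_k^++\xi_-f_k^-)\|_{\mathcal U}\asymp K^{-1}\big(|\xi_+|+|p-p_k|\,|\xi_-|\big).$$
The singular values of the block are therefore $s_1\asymp1/K$ and $s_2\asymp|p-p_k|/K$. The component of $f_k^-$ along the first singular vector is $O(|p-p_k|)$.

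Choose $K\asymp\lambda^{-1/4}$ such that $\lambda K^4$ is sufficiently small, and take $y_d:=\sqrt\lambda\sum_{k=K}^{2K-1}f_k^-$. In (6.1), a singular value $s$ gives the multiplier $s/(\lambda+s^2)$. Block $k$ of the control thus has norm at most
$$\min\Big\{\frac12,\ \frac{C\sqrt\lambda\,K}{|p-p_k|}\Big\}.$$
Summing squares gives $\|\bar u(p)\|_{\mathcal U}\le C$.

At $p=p_k+K\sqrt\lambda$, block $k$ has $s_2\asymp\sqrt\lambda$ and therefore norm at least $c$. All other blocks together have norm at most $C\sqrt\lambda\,K^2$. We have found $K$ controls within this small distance of $K$ orthogonal vectors of norm at least $c$. The width of those vectors in dimension $K/2$ is at least $c/\sqrt2$, which proves the claim. ∎

## 7 Summary, conclusions and outlook

For distributed heat control under Assumption 1.2, the loss of stability as $\lambda\to0$ costs only logarithmic factors in the size of a reduced model. The argument has three parts:

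- The regularized short-time Gramian stays invertible under complex coefficient perturbations of size about $\ell^{-3}$.
- With the small numerical rank of the long-time part, this gives reduced spaces of polylogarithmic dimension for finitely many affine parameters and any fixed $L_2$ target.
- Applied to flows that preserve $\omega$, it gives, under Assumption 5.1, one explicit control space of polylogarithmic dimension for all admissible coefficients.

Theorem 6.1 shows that the logarithm in Theorem 4.1 cannot be removed altogether. We do not claim that the exponents $4Q+3n+1$ and $7n+2$ are sharp. The results concern the continuous problem, and Corollary 4.2 does not account for the cost or the discretization error of the snapshots. Control constraints, coefficients that jump on $\Sigma$, and interfaces that meet $\Gamma$ are not covered.
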